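# Total Variation Meets Erasure: A Sharp Factor of Four in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanisms that satisfy $\varepsilon$-local differential privacy ($\varepsilon$-LDP) together with a bound $\eta$ on their total variation ($\eta$-TV) are considered. The simplest way to obtain one is to erase the output of an $\varepsilon$-LDP mechanism with a suitable probability. The question studied here is how much this construction can lose. For Fisher information, the worst-case loss is shown to be a factor of exactly 4. At any input distribution, the Fisher information matrix of any $\varepsilon$-LDP and $\eta$-TV mechanism is at most 4 times that of an erased mechanism satisfying the same two constraints. This holds for all alphabet sizes, dimensions and privacy parameters, and no smaller constant does. It is also shown that a single erased mechanism is within a factor of 9 in KL divergence for all pairs of input distributions at once. For a given pair, erasure is optimal within a factor of 3 for every $f$-divergence, which is a converse to an inequality of Ghazi and Issa. Finally, no constant factor is possible for general convex utilities.

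## I. Introduction

In the local model of privacy, each data owner passes their record through a randomized mechanism before an analyst sees it [2], [3]. The mechanism is $\varepsilon$-LDP if changing the record changes the probability of any output by a factor of at most $e^\varepsilon$. Ghazi and Issa [1] proposed to track a second parameter alongside $\varepsilon$: the largest total variation distance $\eta$ between the output distributions of two records. The first parameter limits what the most revealing output can disclose, while the second limits an attacker's average advantage.

Every $\varepsilon$-LDP mechanism has total variation at most $\frac{e^\varepsilon-1}{e^\varepsilon+1}$. To reach a smaller target $\eta$, one can release its output with probability

$$\theta=\eta\,\frac{e^\varepsilon+1}{e^\varepsilon-1}$$

and release an erasure symbol otherwise. In this way, [1, Theorem 7] shows that the optimal $f$-divergences with and without the TV constraint satisfy $\mathrm{OPT}_{\varepsilon,\eta}\ge\theta\,\mathrm{OPT}_\varepsilon$.

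Erasure simply discards all but a fraction $\theta$ of the users. It is therefore natural to ask: *how much better can any other mechanism be?* For binary records nothing is better, since the dominating mechanism of [1] is itself erased randomized response. On larger alphabets the answer is not clear. The TV constraint concerns pairs of records, and a mechanism can meet it without ever producing an uninformative output. For instance, $k$-ary randomized response has total variation of order $1/k$ and never erases. The trivial bound $\mathrm{OPT}_{\varepsilon,\eta}\le\mathrm{OPT}_\varepsilon$ leaves room for a gain of $1/\theta$.

We answer this question with the following results.

- For Fisher information matrices, the gain over erasure is at most 4, and 4 is the best absolute constant (Section III).
- Every $\varepsilon$-LDP and $\eta$-TV mechanism is matched within a factor of 9 by one explicit erased mechanism, simultaneously for all KL divergences and mutual informations (Section IV).
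- For every $f$-divergence, $\mathrm{OPT}_{\varepsilon,\eta}\le3\theta\,\mathrm{OPT}_\varepsilon$. Below an explicit privacy level, the binary mechanism with erasure is exactly optimal (Section V).
- We find the optimal mechanisms for unbiased distribution estimation, relate the sample complexities of testing with and without the TV constraint, and exhibit a convex utility for which erasure loses an unbounded factor (Section VI).

**Prior Work:** Total variation was studied as a privacy notion on its own by Barber and Duchi [4]. For the joint constraint, [1] determines worst-case contraction coefficients, extending results of Asoodeh and Zhang [5]. Cadir *et al.* [6] have since generalized the composition theorem of [1]. Polyanskiy and Wu [7, Section 6] express contraction of KL divergence as a comparison with an erased identity channel, which is not itself $\varepsilon$-LDP.

Without the TV constraint, Kairouz *et al.* [8] reduced mechanism design to a linear program over staircase mechanisms. Optimal mechanisms for two hypotheses were studied by Pensia *et al.* [9] and Ghazi *et al.* [10]. Fisher information was studied in [11]–[13], and distribution estimation in [14], [15]. We use the linear program of [8] and the nested decomposition of columns found in [10, Lemma A.1].

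The closest result in form is due to Ravi [16], who samples the sets of a staircase mechanism at random to compare it, within constant factors, with randomized response on a partition. That comparison involves no TV constraint. Our use of duality to produce a dominating distribution is modeled on Pietsch's argument and the little Grothendieck inequality (see [17]). To our knowledge, no converse for erasure with an absolute constant was previously known.

## II. Preliminaries and Definitions

The input alphabet $\mathcal X$ is finite, with $k=|\mathcal X|\ge2$, and output alphabets are countable. We write $QP$ for the output distribution of a mechanism $Q$ with input distribution $P$. Throughout,

$$\varepsilon>0,\qquad\gamma=e^\varepsilon,\qquad\lambda=\gamma-1,\qquad0<\eta\le\frac{\lambda}{\gamma+1},\qquad\theta=\frac{\eta(\gamma+1)}{\lambda}.$$

For a signed or vector-valued measure $\rho$ on $\mathcal X$ and a function $g$, let $\rho(g)=\sum_x\rho(x)g(x)$ and $\rho(S)=\rho(\mathbf 1_S)$. Let $\mathcal K$ be the cone of positive functions $g$ on $\mathcal X$ with $\max g\le\gamma\min g$.

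**Definition 1** ([1]). A mechanism $Q$ is $\varepsilon$-LDP if each nonzero column $q_y=Q(y|\cdot)$ lies in $\mathcal K$. It is $\eta$-TV if $d_{TV}(Q(\cdot|x),Q(\cdot|x'))\le\eta$ for all $x,x'$. The set of $\varepsilon$-LDP mechanisms is $\mathcal Q_\varepsilon$, and those that are also $\eta$-TV form $\mathcal Q_{\varepsilon,\eta}$.

**Definition 2** (Utility). A utility is a functional $U(Q)=\sum_yu(q_y)$, where $u:\mathcal K\to[0,\infty)$ is positively homogeneous and subadditive, and $u(1)=0$.

Running one of several mechanisms at random, and revealing which one, preserves $\varepsilon$-LDP and averages utilities. We call this *time-sharing*. In particular, for $W\in\mathcal Q_\varepsilon$, let $W_\theta$ release the output of $W$ with probability $\theta$ and an erasure otherwise. Then $W_\theta\in\mathcal Q_{\varepsilon,\eta}$ and $U(W_\theta)=\theta U(W)$.

**Definition 3** (Fisher Information). A *direction* is a map $\Delta:\mathcal X\to\mathbb R^d$ with $\sum_x\Delta(x)=0$. For a distribution $P$, let

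$$J(Q;P,\Delta)=\sum_y\frac{\Delta(q_y)\Delta(q_y)^{\mathsf T}}{P(q_y)}.$$

For a parametric model with $P=P_\vartheta$ and $\Delta=\nabla_\vartheta P_\vartheta$, this is the Fisher information matrix of the output. For $\Delta=P'-P$, it is $\chi^2(QP'\|QP)$. Its trace is the utility given by

$$u(g)=\frac{\|\Delta(g)\|^2}{P(g)}.\tag{1}$$

For $S\subseteq\mathcal X$, let $g_S=1+\lambda\mathbf 1_S$. Weights $\mu(S)\ge0$ with $\sum_S\mu(S)g_S=1$ define the *staircase mechanism* $Q_\mu(S|x)=\mu(S)g_S(x)$. Our starting point is that the usual reduction to staircase mechanisms can be made to preserve total variation.

**Lemma 1.** For every $Q\in\mathcal Q_\varepsilon$ there is a staircase mechanism $Q_\mu$ such that $U(Q)\le U(Q_\mu)$ for every utility, and for all $x,x'$,

$$d_{TV}\big(Q(\cdot|x),Q(\cdot|x')\big)=\lambda\,\mu\{S:x\in S,\ x'\notin S\}.$$

*Proof:* A function $q\in\mathcal K$ with minimum $m$ and maximum $M$ has the nonnegative decomposition

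$$q=\frac{\gamma m-M}{\lambda}\,g_\emptyset+\frac1\lambda\int_m^Mg_{\{q>s\}}\,ds.\tag{2}$$

In it, the sets that contain $x$ but not $x'$ have total weight $(q(x)-q(x'))_+/\lambda$. Summing the weights over the columns of $Q$ gives $\mu$ and the stated identity. The inequality follows from subadditivity. ∎

Given $Q\in\mathcal Q_{\varepsilon,\eta}$, put $\nu_Q=\lambda\mu/\eta$. Lemma 1 gives

$$U(Q)\le\frac{\theta}{\gamma+1}\sum_S\nu_Q(S)\,u(g_S).\tag{3}$$

Averaging the TV constraint over independent $x\sim\pi$ and $x'\sim\pi'$ gives

$$\sum_S\nu_Q(S)\,\pi(S)\,\pi'(S^c)\le1\quad\text{for all distributions }\pi,\pi'.\tag{4}$$

We also need the dual of the linear program of [8].

**Lemma 2.** Suppose $c=\max_{W\in\mathcal Q_\varepsilon}U(W)>0$. Then there is a signed measure $\rho$ with $\rho(\mathcal X)=1$ such that $u(g)\le c\,\rho(g)$ for all $g\in\mathcal K$.

*Proof:* By Lemma 1, $c$ is the maximum of $\sum_S\mu(S)u(g_S)$ over $\mu\ge0$ with $\sum_S\mu(S)g_S=1$. Linear programming duality gives $\rho$ satisfying the inequality for every $g_S$. It extends to $\mathcal K$ by (2) and subadditivity. ∎

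When $c=0$, all the upper bounds below are trivial, so we assume $c>0$.

## III. Main Result: Fisher Information

Our main result identifies the largest factor by which a mechanism can outperform erasure. We write $\preceq$ for the positive semidefinite order.

**Theorem 1.** For every $Q\in\mathcal Q_{\varepsilon,\eta}$ and every distribution $P$, there is a mechanism $W\in\mathcal Q_\varepsilon$ such that, for every direction $\Delta$,

$$J(Q;P,\Delta)\preceq4\,J(W_\theta;P,\Delta)=4\eta\,\frac{e^\varepsilon+1}{e^\varepsilon-1}\,J(W;P,\Delta).\tag{5}$$

For a given $\varepsilon$, any constant that can replace 4 for all alphabets and all $\eta$ is at least $\frac{4e^\varepsilon}{e^\varepsilon+1}$. In particular, 4 is the best absolute constant.

The difficulty is that $\nu_Q$ may have arbitrarily large total mass, spread over many small sets or their complements. We merge small sets by taking the union of a Poisson sample of them. Through duality, this construction yields a distribution $\ell$ that controls the information carried by every set. We then bound $u(g_S)$ by a combination of $\ell(S)\ell(S^c)$ and $\ell(S)P(S^c)$, to which (4) applies.

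### A. Comparison

The contraction bound [1, Theorem 5], together with the equality of the KL and $\chi^2$ contraction coefficients, gives

$$\chi^2(QP'\|QP)\le\eta\,\frac{\gamma-1}{\gamma+1}\,\chi^2(P'\|P).$$

Like [1, Theorem 6], this treats one direction at a time. It does not reflect that a private mechanism must divide its information among many directions. For example, take $P$ uniform and $\eta\le\lambda/(k+\lambda)$. Summed over an orthonormal basis of directions, the bound exceeds the true optimum (Proposition 1) by a factor of $(k+\lambda)/(\gamma+1)$.

In contrast, $W_\theta$ belongs to $\mathcal Q_{\varepsilon,\eta}$. Hence (5) describes the achievable Fisher information within a factor of 4 for every model.

### B. Discussion

*1) Estimation:* Since (5) is a matrix inequality, it passes to the Cramér–Rao bound for every function of the parameter, including in the presence of nuisance parameters. At a given parameter value, $n$ users of any mechanism in $\mathcal Q_{\varepsilon,\eta}$ carry no more Fisher information than $4\theta n$ users of a suitable mechanism in $\mathcal Q_\varepsilon$.

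*2) Interaction:* Suppose the records are i.i.d., and each user applies a finite-output mechanism in $\mathcal Q_{\varepsilon,\eta}$ chosen from the earlier reports. By the chain rule, the Fisher information of the transcript is the sum of the expected conditional Fisher informations. Applying (5) to each and time-sharing bounds it by $4\theta nJ(W;P,\Delta)$ for a single $W\in\mathcal Q_\varepsilon$.

*3) Sharpness:* The constant 4 is approached as $\varepsilon$ grows. For a fixed $\varepsilon$, Theorem 1 determines the best constant only up to a factor of $1+e^{-\varepsilon}$. We do not claim that the constants 9 and 3 below are optimal.

### C. Proof

In this subsection, $u$ is given by (1).

#### 1) Poisson Unions

Let $\nu\ge0$ be weights on the subsets of $\mathcal X$ whose *loads* $r(x)=\nu\{S:x\in S\}$ are at most 1. Fix $t>0$ and vectors $a_S\in\mathbb R^d$. Let $N_S$ be independent Poisson variables with means $t\nu(S)$, and define

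$$Z(x)=e^{tr(x)}\,\mathbf 1\{N_S=0\text{ for all }S\ni x\},$$

$$G=\sum_S\big(N_S-t\nu(S)\big)a_S,\qquad b(x)=\sum_{S\ni x}\nu(S)a_S.$$

Then $\mathbf EG=0$ and $\mathbf E\|G\|^2=t\sum_S\nu(S)\|a_S\|^2$. Multiplying by $Z(x)$ inside an expectation amounts to conditioning on $N_S=0$ for all $S\ni x$. Hence, for any fixed vector $\xi$,

$$\mathbf EZ(x)=1,\qquad\mathbf E[Z(x)G]=-t\,b(x),\tag{6}$$

$$\mathbf E\big[Z(x)\|G+\xi\|^2\big]=t\sum_{S\not\ni x}\nu(S)\|a_S\|^2+\|\xi-t\,b(x)\|^2.\tag{7}$$

Moreover, for a random $g\in\mathcal K$ and a random vector $H$, the Cauchy–Schwarz inequality gives

$$\big(\mathbf E\langle\Delta(g),H\rangle\big)^2\le\mathbf E[u(g)]\cdot\mathbf E\big[P(g)\|H\|^2\big].\tag{8}$$

**Lemma 3.** If $\nu$ has loads $r\le1$, there is a random $g\in\mathcal K$, taking finitely many values and depending only on $\nu$ and $\varepsilon$, such that

$$\mathbf Eg=\frac{\gamma+1+\lambda r}{2\gamma}$$

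and, for all $P$ and $\Delta$,

$$\mathbf Eu(g)\ge\frac1{2\gamma+1}\sum_S\nu(S)\,\frac{\lambda^2\|\Delta(S)\|^2}{2+\lambda P(S)}.\tag{9}$$

*Proof:* Take $t=\log(1+1/\gamma)$ and $p=1-e^{-t}=1/(\gamma+1)$, so that $1+\lambda p=2e^{-t}$. Let

$$\tilde g=1+\lambda\big[p\,r+e^{-t}(1-Z)\big].$$

The bracket is at most $p+e^{-t}=1$. It is nonnegative because $Z-1\le e^{tr}-1\le r(e^t-1)$. Thus $\tilde g\in\mathcal K$, and $\mathbf E\tilde g=1+\lambda pr$.

Choose $a_S=\lambda\Delta(S)/(2+\lambda P(S))$, and let $V$ denote the sum over $S$ in (9). By (6),

$$\mathbf E\langle\Delta(\tilde g),G\rangle=\lambda te^{-t}\sum_S\nu(S)\langle\Delta(S),a_S\rangle=te^{-t}V.$$

By (7), $\mathbf E[(1-Z(x))\|G\|^2]\le t\sum_{S\ni x}\nu(S)\|a_S\|^2$. Since $1+\lambda pr\le2e^{-t}$, averaging over $x\sim P$ yields

$$\mathbf E\big[P(\tilde g)\|G\|^2\big]\le te^{-t}\sum_S\nu(S)\big(2+\lambda P(S)\big)\|a_S\|^2=te^{-t}V.$$

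Hence $\mathbf Eu(\tilde g)\ge te^{-t}V$ by (8). The function $g=\tilde g/(2e^{-t})$ has the stated mean and satisfies $\mathbf Eu(g)\ge tV/2$. Finally, the inequality $\log(1+z)\ge2z/(2+z)$ for $z\ge0$ gives $t/2\ge1/(2\gamma+1)$. ∎

#### 2) A Dominating Distribution

Fix $P$ and $\Delta$, and rescale $\Delta$ so that $\max_{W\in\mathcal Q_\varepsilon}U(W)=1$.

**Lemma 4.** There is a distribution $\ell$ on $\mathcal X$ with the following property. For any $S\subseteq\mathcal X$, put

$$v=\ell(S),\qquad w=1+\lambda P(S),\qquad\bar w=1+\lambda P(S^c).$$

Then $u(g_S)\le\min\{L_1,L_2,L_3,L_4\}$, where

$$L_1=(2\gamma+1)\frac{1+w}{w}\,v,\qquad L_2=1+2\gamma v,$$

$$L_3=\bar w,\qquad L_4=(2\gamma+1)\frac{1+\bar w}{w}\,(1-v).$$

*Proof:* Take $\rho$ from Lemma 2. Let $n(S)=\lambda^2\|\Delta(S)\|^2$, so that $u(g_S)=n(S)/w$ and $n(S^c)=n(S)$. Define

$$h(S)=\frac{n(S)}{(2\gamma+1)(2+\lambda P(S))}-\frac{\lambda}{2\gamma}\rho(S).$$

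Let $\nu$ have loads $r\le1$, and take $g$ from Lemma 3. We have $\mathbf Eu(g)\le\rho(\mathbf Eg)$ and $\rho(r)=\sum_S\nu(S)\rho(S)$. Together with (9), this gives

$$\sum_S\nu(S)h(S)\le\frac{\gamma+1}{2\gamma}.$$

Maximizing the left side over such $\nu$ is a linear program. By duality, there is a nonnegative measure $\sigma$ of mass at most $\frac{\gamma+1}{2\gamma}$ with $\sigma(S)\ge h(S)$ for all $S$. Increase $\sigma$ so that its mass equals $\frac{\gamma+1}{2\gamma}$, and set

$$\ell=\sigma+\frac{\lambda}{2\gamma}\rho.$$

Then $\ell(\mathcal X)=1$, and for all $S$,

$$n(S)\le(2\gamma+1)\big(2+\lambda P(S)\big)\ell(S).\tag{10}$$

In particular $\ell\ge0$, so $\ell$ is a distribution.

Applying (10) to $S$ and to $S^c$ gives the bounds $L_1$ and $L_4$. Since $\sigma\ge0$, we have $u(g_S)\le1+\lambda\rho(S)\le L_2$. Finally, $g_S+g_{S^c}=\gamma+1$, so

$$n(S)\,\frac{\gamma+1}{w\bar w}=u(g_S)+u(g_{S^c})\le\gamma+1,$$

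which gives the bound $L_3$. ∎

#### 3) Upper Bound

The four bounds combine through an elementary inequality, proved in Appendix A.

**Lemma 5.** Let $w,\bar w\ge1$ with $w+\bar w=\gamma+1$. For every $v\in[0,1]$,

$$\min\{L_1,L_2,L_3,L_4\}\le2v\big[(\gamma+3)(1-v)+\bar w-1\big].$$

Lemmas 4 and 5 show that, for every $S$,

$$u(g_S)\le2(\gamma+3)\,\ell(S)\ell(S^c)+2(\gamma-1)\,\ell(S)P(S^c).$$

The two coefficients add up to $4(\gamma+1)$. Hence (3) and (4) give $U(Q)\le4\theta$. Undoing the rescaling, we have proved that for every direction $\Delta$,

$$\operatorname{tr}J(Q;P,\Delta)\le4\theta\max_{W\in\mathcal Q_\varepsilon}\operatorname{tr}J(W;P,\Delta).\tag{11}$$

It remains to choose one $W$ for all directions. Define $\Delta_0(x)=e_x-\frac1k\mathbf 1\in\mathbb R^k$, where $e_x$ is a standard basis vector. Every direction equals $A\Delta_0$ for some matrix $A$, and

$$J(\cdot\,;P,A\Delta_0)=A\,J(\cdot\,;P,\Delta_0)\,A^{\mathsf T}.$$

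So it suffices to prove (5) for $\Delta_0$.

The matrices $4\theta J(Q_\mu;P,\Delta_0)$, as $Q_\mu$ ranges over staircase mechanisms, form a compact convex set. Suppose it does not meet the closed convex set $\{M:M\succeq J(Q;P,\Delta_0)\}$. Strict separation gives a matrix, necessarily positive semidefinite and thus of the form $A^{\mathsf T}A$, such that

$$4\theta\max_\mu\operatorname{tr}J(Q_\mu;P,A\Delta_0)<\operatorname{tr}J(Q;P,A\Delta_0).$$

By Lemma 1, this contradicts (11). This proves (5).

#### 4) Tightness

Let $P$ be uniform. For $0\le j\le k$, define

$$\eta_j=\frac{\lambda j(k-j)}{(k-1)(k+\lambda j)},\qquad I_j=\frac{\lambda k}{k+\lambda j}\,\eta_j.$$

For a staircase mechanism, let $m_j=(1+\lambda j/k)\,\mu\{S:|S|=j\}$ be the probability under $P$ that the output has size $j$. A set of size $j$ has $\|\Delta_0(S)\|^2=j(k-j)/k$. Therefore

$$\frac{\operatorname{tr}J(Q_\mu;P,\Delta_0)}{k-1}=\sum_jm_jI_j.\tag{12}$$

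Since $(k+\lambda j)^2=(k-j+\gamma j)^2\ge4\gamma j(k-j)$, each $I_j$ is at most $\frac{k}{k-1}\frac{\lambda^2}{4\gamma}$. By Lemma 1, this bounds the normalized trace of every $W\in\mathcal Q_\varepsilon$.

Now let $Q$ be $k$-ary randomized response, for which $m_1=1$, and let $\eta=\eta_1=\lambda/(k+\lambda)$ be its total variation. Any constant that replaces 4 in (5) must be at least

$$\frac{I_1}{\theta\cdot\frac{k}{k-1}\frac{\lambda^2}{4\gamma}}=\frac{4\gamma}{\gamma+1}\cdot\frac{k-1}{k+\lambda}.$$

Letting $k\to\infty$ completes the proof of Theorem 1. ∎

## IV. KL Divergence and Mutual Information

The mechanism $W$ in Theorem 1 depends on $P$ and is obtained by duality. At the price of a larger constant, it can be constructed explicitly from $Q$ alone.

**Theorem 2.** For every $Q\in\mathcal Q_{\varepsilon,\eta}$ there is a mechanism $W\in\mathcal Q_\varepsilon$ such that $J(Q;P,\Delta)\preceq9\theta J(W;P,\Delta)$ for all $P$ and $\Delta$, and

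$$D(QP_0\|QP_1)\le9\theta\,D(WP_0\|WP_1)\quad\text{for all }P_0,P_1.\tag{13}$$

The proof is given in Appendix B. It fixes a symbol $x_0$, merges the sets that avoid $x_0$, and separately merges the complements of the sets that contain it.

Mutual information is an average of KL divergences. Hence, for any random variable $A$ jointly distributed with the input, the outputs $Y_Q$ and $Y_W$ satisfy $I(A;Y_Q)\le9\theta\,I(A;Y_W)$. When $9\theta\le1$, this says that the erased mechanism $W_{9\theta}$ is *less noisy* than $Q$. By Theorem 1, the best constant in Theorem 2 lies between 4 and 9.

## V. General $f$-Divergences

Fix distributions $P_0\ne P_1$ and a convex function $f$ with $f(1)=0$. As in [1], let $\mathrm{OPT}_{\varepsilon,\eta}$ and $\mathrm{OPT}_\varepsilon$ be the maxima of $D_f(QP_0\|QP_1)$ over $\mathcal Q_{\varepsilon,\eta}$ and $\mathcal Q_\varepsilon$, respectively.

Let $A_+=\{x:P_0(x)\ge P_1(x)\}$ and $A_-=A_+^c$. The *binary mechanism* $W$ has the two columns $g_{A_\pm}/(\gamma+1)$, and $W_\theta$ is the *binary mechanism with erasure*.

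**Theorem 3.** For every $f$, $\varepsilon$ and $\eta$,

$$\theta\,\mathrm{OPT}_\varepsilon\le\mathrm{OPT}_{\varepsilon,\eta}\le3\theta\,\mathrm{OPT}_\varepsilon.$$

Suppose moreover that $|\log(P_0(x)/P_1(x))|\ge\varepsilon$ whenever $P_0(x)+P_1(x)>0$. Then the first inequality is an equality, and the binary mechanism with erasure is optimal for every $f$ and $\eta$.

The first inequality is [1, Theorem 7]. The rest is proved in Appendix C.

For KL divergence, combining [1, Theorem 6] with Pinsker's inequality gives a converse with constant $2(e^\varepsilon+1)^2/e^\varepsilon$. That constant is at least 8 and grows exponentially in $\varepsilon$. The binary mechanism with erasure was shown in [1] to be order-optimal as $\varepsilon\to0$, provided $\eta$ is comparable to $\varepsilon$. When $P_0(x)\ne P_1(x)$ for all $x$, Theorem 3 gives exact optimality for small $\varepsilon$ with no condition on $\eta$. This extends [8, Theorem 5] to the TV constraint.

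## VI. Applications

### A. Distribution Estimation

Subset selection of size $j$ [14], [15] is the staircase mechanism with equal weights on the sets of size $j$. Let $P$ be uniform, and recall $\eta_j$, $I_j$ and $\Delta_0$ from Section III-C.

**Proposition 1.** The maximum of $\operatorname{tr}J(Q;P,\Delta_0)/(k-1)$ over $\mathcal Q_{\varepsilon,\eta}$ is

$$I^\star=\max\Big\{\sum_jm_jI_j:\ m_j\ge0,\ \sum_jm_j=1,\ \sum_jm_j\eta_j\le\eta\Big\},$$

and it is attained by time-sharing between subset selection mechanisms. For $\eta\le\lambda/(k+\lambda)$, we have $I^\star=\eta\lambda k/(k+\lambda)$.

*Proof:* Averaging the identity of Lemma 1 over ordered pairs $x\ne x'$ gives $\sum_jm_j\eta_j\le\eta$. The upper bound then follows from (12). Conversely, running subset selection of size $j$ with probability $m_j$ puts every pair of inputs at distance exactly $\sum_jm_j\eta_j$. For the last claim, $I_j\le\eta_j\lambda k/(k+\lambda)$ for all $j$, with equality for $j=0$ and $j=1$. ∎

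By the Cramér–Rao bound, an unbiased estimator based on $n$ i.i.d. reports has mean squared error at least $(k-1)/(nI^\star)$ at the uniform distribution. For the optimal mechanism, symmetry makes $J(Q;P,\Delta_0)$ equal to $I^\star$ times the projection onto zero-sum vectors. Consequently,

$$\hat P=P+\frac1{nI^\star}\sum_{i=1}^n\frac{\Delta_0(q_{Y_i})}{P(q_{Y_i})}$$

is unbiased. Its mean squared error at any $P'$ is $\frac1n\big(\frac{k-1}{I^\star}-\|P'-P\|^2\big)$, since the second moment of each summand does not depend on the input. Thus $(k-1)/(nI^\star)$ is the exact minimax error among unbiased estimators. The gain of up to 4 comes from reporting smaller subsets before resorting to erasure.

### B. Hypothesis Testing

Let $n_{\varepsilon,\eta}$ and $n_\varepsilon$ be the smallest numbers of users needed to test $P_0$ against $P_1$ with total error at most $1/10$, when all users apply one mechanism from $\mathcal Q_{\varepsilon,\eta}$ or $\mathcal Q_\varepsilon$, respectively. For a fixed mechanism, this number is within absolute constants of the reciprocal of the squared Hellinger distance between the outputs (see [9]). Theorem 3 therefore gives

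$$n_{\varepsilon,\eta}=\Theta\Big(\frac{e^\varepsilon-1}{\eta(e^\varepsilon+1)}\,n_\varepsilon\Big),$$

with constants independent of $P_0$, $P_1$, $\varepsilon$ and $\eta$. The bounds on $n_\varepsilon$ in [9] thus carry over to the joint constraint.

### C. A Utility for Which Erasure Fails

The preceding theorems do not extend to all utilities. Take $u(g)=\frac1k\sum_xg(x)-\min_xg(x)$. Then $U(Q)/k$ is the gain, due to the report, in the probability of naming a symbol *different* from a uniformly distributed input.

Every $g\in\mathcal K$ satisfies $\min g\ge\sum_xg(x)/(1+(k-1)\gamma)$, with equality for $g_S$ when $|S|=k-1$. Hence subset selection of size $k-1$ maximizes $U$ over all of $\mathcal Q_\varepsilon$. Its total variation is $\eta=\eta_{k-1}$, for which

$$\theta=\frac{\gamma+1}{1+(k-1)\gamma}\le\frac2k.$$

It therefore outperforms every $W_\theta$ by a factor of at least $k/2$. In particular, the less noisy comparison of Section IV cannot be strengthened to post-processing with any absolute constant.

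## References

[1] E. Ghazi and I. Issa, "Total variation meets differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 2024; arXiv:2311.01553.

[2] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[3] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy and statistical minimax rates," in *Proc. FOCS*, 2013.

[4] R. F. Barber and J. C. Duchi, "Privacy and statistical risk: Formalisms and minimax bounds," arXiv:1412.4451, 2014.

[5] S. Asoodeh and H. Zhang, "Contraction of locally differentially private mechanisms," *IEEE J. Sel. Areas Inf. Theory*, 2024.

[6] C. Cadir, S. Najib, and Y. Y. Shkel, "Composition theorems for multiple differential privacy constraints," arXiv:2603.20968, 2026.

[7] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," arXiv:1508.06025, 2015.

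[8] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, 2016.

[9] A. Pensia, A. R. Asadi, V. Jog, and P.-L. Loh, "Simple binary hypothesis testing under local differential privacy and communication constraints," arXiv:2301.03566, 2023.

[10] E. Ghazi, J. Nasser, F. Calmon, and I. Issa, "Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy," arXiv:2606.07443, 2026.

[11] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," arXiv:2005.10783, 2020.

[12] L. Steinberger, "Efficiency in local differential privacy," *Ann. Statist.*, 2024.

[13] C. Amorino and A. Gloter, "Factorization by extremal privacy mechanisms: New insights into efficiency," arXiv:2507.21769, 2025.

[14] S. Wang *et al.*, "Mutual information optimally local private discrete distribution estimation," arXiv:1607.08025, 2016.

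[15] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Trans. Inf. Theory*, 2018.

[16] N. Ravi, "Structure and complexity of optimal locally private channels for M-ary hypothesis testing," arXiv:2612.28090, 2026.

[17] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, 2012.

## Appendix

### A. Proof of Lemma 5

Let $B(v)=2v[(\gamma+3)(1-v)+\bar w-1]$ and $v_0=1/(\gamma+3)$. The function $B$ is concave and each $L_i$ is affine in $v$. To prove $B\ge L_i$ on an interval, it therefore suffices to check the endpoints. We cover $[0,1]$ by four intervals.

*The interval $[0,v_0]$.* Using $2\gamma+1=2w+2\bar w-1$, we obtain

$$B(v)-L_1(v)=v\Big(R-\frac{2v}{v_0}\Big),\qquad R=2+(2\bar w-1)\Big(1-\frac1w\Big).\tag{14}$$

Since $R\ge2$, we have $B\ge L_1$ here.

*The interval $[1-v_0,1]$.* Here $(\gamma+3)(1-v)\le1$, so

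$$B(v)\ge2v(\gamma+3)\bar w(1-v)\ge2(\gamma+2)\bar w(1-v).$$

From $(w-1)(\bar w-1)\ge0$ we get $w\bar w\ge\gamma$. Therefore

$$2(\gamma+2)w\bar w\ge2\gamma(\gamma+2)\ge(2\gamma+1)(\gamma+1)\ge(2\gamma+1)(1+\bar w),$$

which gives $B\ge L_4$.

*The interval $[1/2,1-v_0]$.* Both $B(1/2)=\frac{\gamma+1}2+\bar w$ and $B(1-v_0)=2(1-v_0)\bar w$ are at least $\bar w$. Hence $B\ge L_3$.

*The interval $[v_0,1/2]$.* Suppose first that $\bar w\ge w$, so that $\bar w\ge\frac{\gamma+1}2$. Then

$$B(v_0)=2v_0(\gamma+1+\bar w)\ge3(\gamma+1)v_0=L_2(v_0),$$

and $B(1/2)\ge\gamma+1=L_2(1/2)$. Hence $B\ge L_2$.

Suppose instead that $\bar w<w$. Then $R\ge2+\bar w(1-1/\bar w)=1+\bar w$. By (14), $B\ge L_1$ up to the point $v_1=(1+\bar w)v_0/2\le1/2$. At that point,

$$B(v_1)=(1+\bar w)\Big(1+\frac{(\bar w-3)v_0}2\Big)\ge(1+\bar w)(1-v_0)\ge\bar w,$$

because $(1+\bar w)v_0\le1$. Hence $B\ge L_3$ on $[v_1,1/2]$. ∎

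### B. Proof of Theorem 2

A random $g\in\mathcal K$ with finitely many values and $\mathbf Eg=1$ defines an $\varepsilon$-LDP mechanism. It has one column $\mathbf{Pr}(g=g')\,g'$ for each value $g'$, and its utility is $\mathbf Eu(g)$.

Fix $x_0\in\mathcal X$. For sets $S$ not containing $x_0$, let $\nu_1(S)=\nu_Q(S)$ and $\nu_2(S)=\nu_Q(S^c)$. Let both vanish on the other sets. By (4) with point masses, both have loads at most 1. For $u$ as in (1), inequality (3) reads

$$U(Q)\le\frac{\theta\,(V_1+V_2)}{\gamma+1},\qquad V_1=\sum_S\nu_1(S)u(g_S),\quad V_2=\sum_S\nu_2(S)u(g_{S^c}).\tag{15}$$

We construct one mechanism for each term. Neither depends on $P$ or $\Delta$.

*The first term.* Add weight to singletons until every load of $\nu_1$ equals 1. This does not decrease $V_1$. Lemma 3 then gives $\mathbf Eg=1$, and hence a mechanism $W^{(1)}$. Since $2+\lambda P(S)\le2(1+\lambda P(S))$,

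$$V_1\le(4\gamma+2)\,U(W^{(1)})\le4(\gamma+1)\,U(W^{(1)}).$$

*The second term.* Apply the Poisson construction of Section III-C to $\nu_2$ with $t=1/2$. Put $\beta=\lambda e^{-t}$ and $g=1+\beta Z$. Then $1\le g\le\gamma$ and $\mathbf Eg=1+\beta$, so $g/(1+\beta)$ defines a mechanism $W^{(2)}$. Choose

$$a_S=\frac{\lambda\Delta(S)}{1+\lambda P(S^c)},\qquad\bar b=\sum_xP(x)b(x),\qquad H=G+t\bar b.$$

Let $s_0=\sum_S\nu_2(S)\|a_S\|^2$ and $s_1=\sum_S\nu_2(S)P(S^c)\|a_S\|^2$, so that $V_2=s_0+\lambda s_1$. By (6) and $\sum_x\Delta(x)=0$,

$$\mathbf E\langle\Delta(g),H\rangle=-te^{-t}V_2.$$

By (7),

$$\mathbf E\big[P(g)\|H\|^2\big]=ts_0+t^2\|\bar b\|^2+\beta\Big(ts_1+t^2\sum_xP(x)\|b(x)-\bar b\|^2\Big).$$

Since the loads are at most 1, Cauchy–Schwarz gives $\|b(x)\|^2\le s_0$, and hence $\|\bar b\|^2\le s_0$. It also gives

$$\|b(x)-b(x')\|^2\le2\sum_S\nu_2(S)\,|\mathbf 1_S(x)-\mathbf 1_S(x')|\,\|a_S\|^2.$$

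Averaging over independent $x,x'\sim P$ and dividing by 2 shows that $\sum_xP(x)\|b(x)-\bar b\|^2\le2s_1$. Therefore

$$\mathbf E\big[P(g)\|H\|^2\big]\le\tfrac34s_0+\lambda e^{-1/2}s_1\le\tfrac34V_2.$$

Now (8) gives $\mathbf Eu(g)\ge V_2/(3e)$. It follows that

$$V_2\le\big(3e+3\sqrt e\,\lambda\big)U(W^{(2)})\le5(\gamma+1)\,U(W^{(2)}).$$

*Conclusion.* Let $W$ time-share between $W^{(1)}$ and $W^{(2)}$ with probabilities $4/9$ and $5/9$. By (15), $U(Q)\le9\theta U(W)$ for all $P$ and $\Delta$. Applying this to every scalar projection of $\Delta$ gives the matrix inequality. For $\Delta=P_0-P_1$, Taylor's formula gives

$$D(QP_0\|QP_1)=\int_0^1(1-s)\,J(Q;P_1+s\Delta,\Delta)\,ds,$$

and likewise for $W$. This proves (13). ∎

### C. Proof of Theorem 3

Subtracting a supporting line at 1 does not change $D_f$, so assume $f\ge0$. Then $D_f(QP_0\|QP_1)$ is the utility given by $u(g)=P_1(g)f(P_0(g)/P_1(g))$.

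Let $c=\mathrm{OPT}_\varepsilon$, take $\rho$ from Lemma 2, and let $\rho^+$ be its positive part. Since $u\ge0$, we have $1+\lambda\rho(S)\ge0$ for $S=\{x:\rho(x)<0\}$. As $\rho(\mathcal X)=1$, this gives

$$\lambda\rho^+(\mathcal X)\le\gamma.\tag{16}$$

Write $\Delta=P_0-P_1=\tau(\pi_+-\pi_-)$, where $\tau=d_{TV}(P_0,P_1)$ and $\pi_\pm$ is a distribution on $A_\pm$. For $h:\mathcal X\to[0,1]$, let

$$z(h)=\frac{\lambda\Delta(h)}{1+\lambda P_1(h)}.$$

If $\Delta(h)=0$, then $u(1+\lambda h)=0$. Otherwise,

$$u(1+\lambda h)=\lambda|\Delta(h)|\,\phi(z(h)),\qquad\phi(z)=\frac{f(1+z)}{|z|}.\tag{17}$$

By convexity, $\phi$ is nondecreasing in $|z|$ on each side of 0.

For each $S$ with $\Delta(S)>0$, define $h_S=\pi_-(S^c)\,\mathbf 1_{S\cap A_+}$. Applying (4) with a point mass and $\pi_-$ gives

$$\sum_{S:\Delta(S)>0}\nu_Q(S)\,h_S\le\mathbf 1_{A_+}.\tag{18}$$

Moreover, $\Delta(h_S)=\tau\pi_+(S)(1-\pi_-(S))\ge\Delta(S)$ and $P_1(h_S)\le P_1(S)$. So (17) yields $u(g_S)\le u(1+\lambda h_S)$.

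Let $w_\pm=1+\lambda P_1(A_\pm)$, and note that $\Delta(h_S)=\tau\pi_+(h_S)$ and $z(\mathbf 1_{A_+})=\lambda\tau/w_+$. There are two cases.

1. If $z(h_S)\le z(\mathbf 1_{A_+})$, then (17) gives $u(1+\lambda h_S)\le\pi_+(h_S)\,u(g_{A_+})$.
2. Otherwise, $\lambda\tau\pi_+(h_S)\ge z(h_S)>\lambda\tau/w_+$, so $1<w_+\pi_+(h_S)$. Lemma 2 then gives $u(1+\lambda h_S)\le c\,[w_+\pi_+(h_S)+\lambda\rho^+(h_S)]$.

Summing with (18), we obtain

$$\sum_{S:\Delta(S)>0}\nu_Q(S)u(g_S)\le u(g_{A_+})+c\big[w_++\lambda\rho^+(A_+)\big].\tag{19}$$

For the sets with $\Delta(S)<0$, the same argument applies with $h_S=\pi_+(S^c)\mathbf 1_{S\cap A_-}$ and with $|z|$, $|\Delta|$ in place of $z$, $\Delta$. It gives (19) with $A_-$ and $w_-$.

Now $u(g_{A_+})+u(g_{A_-})\le c(\gamma+1)$, because the binary mechanism is $\varepsilon$-LDP. Also $w_++w_-=\gamma+1$. Adding the two bounds and using (16),

$$\sum_S\nu_Q(S)u(g_S)\le3c(\gamma+1).$$

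By (3), $\mathrm{OPT}_{\varepsilon,\eta}\le3\theta\,\mathrm{OPT}_\varepsilon$.

Finally, assume the condition on the likelihood ratios. Let $\kappa=P_0(g_{A_+})/P_1(g_{A_+})\in[1,\gamma]$. The signed measure $P_0-\kappa P_1$ is nonnegative on $A_+$ and nonpositive on $A_-$. Hence, for every $h:\mathcal X\to[0,1]$,

$$(P_0-\kappa P_1)(1+\lambda h)\le(P_0-\kappa P_1)(g_{A_+})=0.$$

This says that $z(h)\le z(\mathbf 1_{A_+})$. Using $P_0(g_{A_-})/P_1(g_{A_-})\in[1/\gamma,1]$ in the same way gives $z(h)\ge z(\mathbf 1_{A_-})$. The second case above therefore never occurs, on either side, and

$$U(Q)\le\theta\,\frac{u(g_{A_+})+u(g_{A_-})}{\gamma+1}\quad\text{for all }Q\in\mathcal Q_{\varepsilon,\eta}.$$

The right side is the utility of the binary mechanism with erasure, which is thus optimal. It is also at most $\theta\,\mathrm{OPT}_\varepsilon$, so $\mathrm{OPT}_{\varepsilon,\eta}=\theta\,\mathrm{OPT}_\varepsilon$. ∎
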